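# How Much of the Causal Mask Does a Prompt Need? Structure, Existence, and Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a transformer without position encoding, only the causal mask makes a prompt more than a bag of symbols. The mask is known to be removable when the prompt is one sentence repeated many times. We ask how much of it can be removed on an arbitrary prompt. Consider a softmax transformer with $T$ symbols and depth $L$, whose states, attention logits, number of heads and layerwise Lipschitz constants are at most $\Lambda$. We prove that every prompt, of any length, splits into $T\Lambda^{O(L)}/\epsilon$ consecutive blocks such that deleting the mask inside the blocks, or shuffling each block, changes the output by at most $\epsilon$ on every query. This bound is optimal up to the constant in the exponent. It follows that any task solvable with a margin is solved by a prompt with few runs of equal symbols, and that the forward pass can be approximated from prefix counts in time polylogarithmic in the input length. At fixed depth, with polynomially bounded weights and inverse-polynomial margin, the existence of a perfect prompt of unrestricted length is therefore NP-complete, although the shortest one may be exponentially long. With binary weights, the two-layer problem is PSPACE-complete.

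## 1 Introduction

A prompt adapts a frozen language model to a task, and both its content and its order can affect the answer. A decoder can use order even without position encoding, because the causal mask shows a different prefix to each position (Haviv et al., 2022; Kazemnejad et al., 2023).

The paper *Towards a Theoretical Understanding of Prompt Engineering*, cited below as [TPE], studies prompts for such decoders. Its existence theorem rests on the following fact (its Lemma D.3). On $m$ copies of a fixed sentence, the outputs of a transformer $\mathcal F$ and of its unmasked version $\mathcal F_{-M}$ approach each other as $m\to\infty$. Repeated sentences therefore need no mask. They are very special prompts, and this paper asks what happens for all the others.

**Question 1. Structure of prompts.** How much of the mask can be deleted on an arbitrary prompt without affecting any later query?

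**Question 2. Existence of simple prompts.** If some prompt solves a task, does one with a short description solve it too?

**Question 3. Tractability without a length limit.** Can prompts be evaluated and certified when they are too long to write out?

Let $T$ be the number of symbols and $L$ the depth. Let $\Lambda$ bound the states, attention logits, number of heads and layerwise Lipschitz constants. Our main result answers the first question.

**Theorem 1.1** (Informal). *Every prompt splits into $T\Lambda^{O(L)}/\epsilon$ blocks inside which the mask can be deleted, or the symbols shuffled, with error at most $\epsilon$ on all queries. In the worst case, $T\Lambda^{\Omega(L)}/\epsilon$ blocks are necessary.*

Thus the triangular mask can be replaced by a staircase whose number of steps does not depend on the prompt length. The main point is the polynomial dependence on $\Lambda$. The usual sensitivity argument bounds the attention paid to one of $n$ positions by $e^{2\Lambda}/n$. That bound is vacuous once the logits reach $\ln n$, which is the regime in which a head can single out one position. Theorem 1.1 remains informative for logits that are a small power of $n$.

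Sorting each block leads to an answer to the second question.

**Theorem 1.2** (Informal). *If a dataset $S$ has a prompt with margin $\epsilon$, then it has a prompt with margin $\epsilon/2$ that consists of $T^2\Lambda^{O(L)}/\epsilon$ runs and has length at most $2^{O(\Lambda L)}T^2\epsilon^{-3}\,\mathrm{len}(S)$.*

The length bound in [TPE] covers certain datasets with a common last symbol and a common label. Theorem 1.2 allows arbitrary queries and labels.

For the third question we prove the following.

**Theorem 1.3** (Informal). *Given access to prefix counts, the output on $n$ symbols can be approximated in time polynomial in the model size, $\Lambda^L$, $1/\epsilon$ and $\log n$. At fixed depth, with polynomially bounded weights and inverse-polynomial margin, deciding whether a perfect prompt exists is NP-complete. With binary weights and two layers, it is PSPACE-complete.*

NP-hardness of prompting is due to [TPE]. Its argument for membership in NP checks a given prompt but does not bound the prompt's length, and Yu et al. (2026) state NP-completeness for prompts of polynomial length. We prove membership with no length limit, under the hypotheses above. Our PSPACE-hardness result shows that the unrestricted statement in Theorem 4.1 of [TPE] would imply NP = PSPACE.

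Our contributions are:

- We determine how many steps of the causal mask a prompt can need, with matching upper and lower bounds.
- We give a run-length normal form for prompts, with an explicit length bound.
- We give a fast evaluation algorithm and use it to certify exponentially long prompts in polynomial time.

## 2 Related Work

**Theory of long prompts.** The closest result is the removal of the mask on repeated sentences in [TPE]. Hu et al. (2026) also prove convergence under repetition. Hahn (2020) and Pasten et al. (2025) bound the effect of changing one symbol or a small fraction of the symbols, whereas our shuffles can change almost every position. Meyer et al. (2025) limit the capacity of prompts using mean-field Lipschitz constants, which are exponential in the logits (Castin et al., 2024).

Izzo et al. (2025) simulate long strings by short ones for one and two layers, allowing local positional terms, and Henry et al. (2026) give length generalization bounds for more layers. Furuya et al. (2026) study the continuous-time limit of causal attention. Our Lemma D.1 is an estimate in the spirit of these simulation and continuity results.

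At fixed precision, decoders are described by a temporal logic whose temporal subformulas switch value at most once along a string (Li and Cotterell, 2025). Lemma B.1 can be viewed as a quantitative counterpart for real-valued attention. It uses the logarithm of a normalizing sum as a potential, a device from exponential weights (Littlestone and Warmuth, 1994). The form of Theorem 1.1 resembles the regularity lemma for words of Axenovich et al. (2013), which controls only symbol densities.

**Complexity of transformers.** Exact nonemptiness is undecidable for several transformer models (Sälzer et al., 2025; Yang et al., 2026) and EXPSPACE-complete for unique hard attention (Bergsträßer et al., 2025). The NP and coNP upper bounds of Sälzer et al. (2025), Yu et al. (2026), and Feng and Stiller (2026) assume a length limit. Alman and Song (2023) study the time needed to approximate attention; we compare with their results in Remark 5.2.

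## 3 Prerequisite

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, and $\mathrm{clip}(u)=\mathrm{Relu}(u)-\mathrm{Relu}(u-1)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Data.** The symbol set is $\Gamma=\{\gamma_1,\dots,\gamma_T\}$ with $T\ge3$. A sentence is a finite sequence of symbols, $\oplus$ is concatenation, and a *run* is a maximal interval of equal symbols. A query is a nonempty sentence. A dataset $S$ is a finite set of pairs $(x,y)$ of a query and a symbol, and $\mathrm{len}(S)$ is the length of its longest query.

**Autoregressive transformer.** We use the model of [TPE] but allow the mask to vary. A *mask* on a sentence $w$ of length $n$ is a family $J=(J_i)$ with $i\in J_i\subseteq[n]$. The state $h_i^0\in\mathbb R^d$ is the embedding of $w[i]$. For $\ell\in[L]$,

$$h_i^\ell=\Phi_\ell\left(h_i^{\ell-1}+\sum_{k=1}^H\frac{\sum_{j\in J_i}e^{s_{\ell k}(h_i^{\ell-1},h_j^{\ell-1})}\,v_{\ell k}(h_j^{\ell-1})}{\sum_{j\in J_i}e^{s_{\ell k}(h_i^{\ell-1},h_j^{\ell-1})}}\right).\tag{1}$$

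Each logit $s_{\ell k}$ is bilinear, each value map $v_{\ell k}$ is linear, and $\Phi_\ell(u)=u+\mathrm{Relu}(uE_1+b)E_2$, with parameters depending on $\ell$. The output $\mathcal F_J(w)\in\mathbb R^T$ is an affine function of $h_n^L$. For the causal mask $J_i=[i]$ we write $\mathcal F(w)$. A *hidden state* is a vector $h_i^\ell$ that occurs for some sentence and some mask.

**Definition 3.1.** An integer $\Lambda\ge\max\{20,H\}$ is a *scale* of $\mathcal F$ if the following hold.

1. Every hidden state has norm at most $\Lambda$.
2. On the hidden states of layer $\ell-1$, the maps $s_{\ell k}$ and $v_{\ell k}$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in each argument.
3. The maps $\Phi_\ell$ and the output map are $\Lambda$-Lipschitz.

*Remark* 3.2. Suppose $\omega\ge2$ bounds $d$, $H$ and the magnitudes of all weights. Each layer multiplies $1+\max_i\|h_i\|$ by at most $\omega^{O(1)}$, so $\mathcal F$ has a scale $\omega^{O(L)}$. The upper bounds in Section 4 use only (1) and Definition 3.1. They therefore also cover other Lipschitz activations and normalizations.

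**Definition 3.3.** Let $\mathcal P$ be a prompt of length $n$, cut into blocks $I_r=(t_{r-1},t_r]$ by $0=t_0<\dots<t_R=n$. A mask on $\mathcal P\oplus x$ is *adapted* if $J_i=[i]$ for $i>n$ and

$$[t_{r-1}]\cup\{i\}\subseteq J_i\subseteq[t_r]\qquad\text{for }i\in I_r.$$

The causal mask is adapted. The largest adapted mask, which has no masking inside blocks, is the *staircase mask*.

**Perfect prompt.** The margin of $\mathcal P$ on $S$ is

$$\min_{(x,y)\in S}\Big(\mathcal F(\mathcal P\oplus x)_y-\max_{y'\ne y}\mathcal F(\mathcal P\oplus x)_{y'}\Big).$$

The prompt is *perfect* if the highest score gives the correct label on every query, under any fixed rule for ties. It is *$\epsilon$-perfect* if its margin is at least $\epsilon$. Throughout, $0<\epsilon\le1$.

**Definition 3.4.** GapPPP is the following promise problem. Given $\Gamma$, $S$, a transformer with rational weights and a rational $\epsilon$, accept if an $\epsilon$-perfect prompt exists, and reject if no perfect prompt exists. In the *small-weight* version, a bound on $1/\epsilon$ and on the magnitudes of the weights is also given in unary. Neither version limits the prompt length.

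## 4 Structure of Prompts and Existence Conditions

This section answers Questions 1 and 2. Complete proofs are in the appendix.

### 4.1 The mask can be deleted inside a few blocks

**Theorem 4.1.** *Let $\mathcal F$ have depth $L$ and scale $\Lambda$. Every prompt $\mathcal P$ has a partition into at most $T\Lambda^{18L}/\epsilon$ blocks such that, for every query $x$ and every adapted mask $J$,*

$$\|\mathcal F_J(\mathcal P\oplus x)-\mathcal F(\mathcal P\oplus x)\|\le\epsilon.$$

**Proof Idea.** After each block, consider the state that a symbol would have if it came next. Appending a block can move a head's output only by increasing the logarithm of its softmax denominator. That logarithm stays within $\Lambda$ of the logarithm of the length, and it can decrease only when the state in the layer below moves. Hence the total movement in one layer is bounded by a polynomial in $\Lambda$ times the movement in the previous layer, plus a logarithmic term. We end a block when it attracts noticeable attention. Larger tolerances near the start of the prompt remove the dependence on its length.

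Let $\pi$ permute the positions inside each block. There is no position encoding, so running the causal mask on the shuffled prompt is the same as running the adapted mask $J_i=\{j:\pi(j)\le\pi(i)\}$ on the original. This proves the following.

**Corollary 4.2.** *If $\mathcal P'$ is obtained by shuffling each block of this partition arbitrarily, then $\|\mathcal F(\mathcal P'\oplus x)-\mathcal F(\mathcal P\oplus x)\|\le\epsilon$ for every query $x$.*

The query may have any length. The conclusion therefore also applies at every later step of generation.

### 4.2 The number of blocks is optimal

For one layer, a single block suffices. From two layers on, all three factors in Theorem 4.1 are needed at once.

**Theorem 4.3.** *Let $L\ge2$ and let $\Lambda\ge\max\{20,\ln T\}$ be an integer. There is a transformer of depth $L$ and scale $\Lambda$ with the following property. For every $\epsilon\le1/8$, there is a prompt for which any staircase mask with error at most $\epsilon$ on all one-symbol queries has at least*

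$$\frac{(T-1)(\Lambda-1)^{L-1}}{150\,\epsilon}$$

*blocks.*

**Proof Idea.** On a sorted prompt, seeing further ahead can only increase certain averages. The errors from different blocks then cannot cancel, and the later layers amplify their sum.

### 4.3 Runs and length of perfect prompts

**Theorem 4.4.** *Let $\mathcal F$ have depth $L$ and scale $\Lambda$. For every prompt $\mathcal P$ and integer $q\ge1$, there is a prompt $\mathcal P'$ with at most $2T^2\Lambda^{18L}/\epsilon$ runs and length at most $2^{15\Lambda L}T^2q/\epsilon^3$ such that*

$$\|\mathcal F(\mathcal P'\oplus x)-\mathcal F(\mathcal P\oplus x)\|\le\epsilon$$

*for all queries of length at most $q$.*

Applying this with accuracy $\epsilon/4$ gives the existence result.

**Corollary 4.5.** *If $S$ has an $\epsilon$-perfect prompt, then it has an $\epsilon/2$-perfect prompt with at most $T^2\Lambda^{O(L)}/\epsilon$ runs and length at most $2^{O(\Lambda L)}T^2\epsilon^{-3}\,\mathrm{len}(S)$.*

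The number of runs can grow exponentially with depth, and the length can grow exponentially with the logits.

**Proposition 4.6.** *Let $\Lambda\ge20$ be an integer. Each of the following holds for some transformer of scale $\Lambda$ and some dataset with a single one-symbol query.*

*(1) For any given $L\ge2$ and $\epsilon<1/8$: the depth is $L$, an $\epsilon$-perfect prompt exists, and every perfect prompt has at least $(\Lambda-1)^{L-1}/(32\epsilon)-1$ runs.*

*(2) The depth is one, all weights have magnitude at most $\Lambda$, a $1$-perfect prompt exists, and every perfect prompt has length at least $e^\Lambda/3$.*

## 5 Computational Complexity

### 5.1 Evaluation from prefix counts

A *count oracle* for a sentence takes an index $t$ and returns the number of occurrences of each symbol among the first $t$ positions. Let $|\mathcal F|$ be the bit size of a transformer with rational weights.

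**Theorem 5.1.** *Given $\mathcal F$, a scale $\Lambda$, an accuracy $\epsilon$, and the length $n$ and a count oracle of a sentence $w$, a deterministic algorithm computes $\mathcal F(w)$ within $\epsilon$ in time polynomial in $|\mathcal F|$, $\Lambda^L$, $1/\epsilon$ and $\log n$.*

**Proof Idea.** Under the smallest adapted mask, equal symbols in a block have equal states. The end of the next block can be found by binary search.

*Remark* 5.2. For an explicit sentence, a count oracle can be built in nearly linear time by listing the positions of each symbol. The forward pass thus takes nearly linear time whenever $|\mathcal F|$, $\Lambda^L$ and $1/\epsilon$ are at most a sufficiently small power of $n$. For attention on $n$ arbitrary vectors of dimension $O(\log n)$, Alman and Song (2023) obtain almost linear time for logits $o(\log n)$, and conditional quadratic hardness for logits $\Theta(\log n)$. Our algorithm handles much larger logits because the vectors come from a small vocabulary through few layers.

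### 5.2 Existence of a perfect prompt of any length is NP-complete

**Theorem 5.3.** *For every fixed depth $L\ge1$, small-weight GapPPP is NP-complete.*

**Proof Idea.** By Proposition 4.6(2), the prompt itself may be too long to be a certificate. We use the run lengths from Corollary 4.5, written in binary, and check them with Theorem 5.1.

### 5.3 The restrictions on weights and depth are needed

**Theorem 5.4.** *With weights in binary, GapPPP is PSPACE-complete for depth two. Small-weight GapPPP is PSPACE-hard when the depth is part of the input. Both hardness results hold for $\epsilon=1$ and a single one-symbol query.*

**Proof Idea.** The prompt describes a walk through satisfying assignments of a formula. A very long prompt could hide a bad step, so we require a symbol frequency to jump, which is possible only in a bounded prefix. Bounding length by forbidding gradual change is an idea from Proposition 4.6 of [TPE].

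## 6 Conclusion

Without position encoding, a transformer reads any prompt, up to error $\epsilon$, as a list of $T\Lambda^{O(L)}/\epsilon$ bags of symbols, and this is optimal up to the constant in the exponent. A prompt may need to be extremely long, but then its length serves only to set the multiplicities in these bags. This structure gives short descriptions, fast evaluation and efficient certificates.

**Limitation and future work.** The bounds are worst-case, and they are too large to be informative for deep practical models. An arbitrary position embedding effectively makes $T$ grow with the length, so the results do not cover it. Rotary encodings would be a natural next case. We have not optimized the exponent, and we do not know whether the factor $T^2$ in the number of runs is necessary.

## A Notations and Preliminary Results

Put $K=2^{5\Lambda}$. Since $\Lambda\ge20$,

$$K\ge\max\{1+4e^{3\Lambda},\ 16\Lambda^5e^{2\Lambda},\ \Lambda^{22}\}.$$

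In our constructions, each new quantity is written to a fresh coordinate that starts at zero. Unspecified weights are zero, and the width is padded as needed.

**Lemma A.1.** *Let $o=\sum_je^{s_j}v_j/\sum_je^{s_j}$, and define $o'$ likewise over the same finite index set. Assume all values have norm at most $\Lambda$.*

*(1) If $|s_j-s'_j|\le\alpha$ and $\|v_j-v'_j\|\le\alpha$ for all $j$, then $\|o-o'\|\le3\Lambda\alpha$.*

*(2) Suppose $o,o'$ are outputs of one head on hidden states. Suppose the attending states differ by at most $\alpha$ and the $j$-th attended states by at most $\alpha+\beta_j$, where the numbers $\beta_j\ge0$ have mean $\bar\beta$. Then $\|o-o'\|\le6\Lambda^2(\alpha+e^{2\Lambda}\bar\beta)$.*

*(3) Adding terms whose total weight is $\mu$ times the old denominator changes $o$ by at most $2\Lambda\ln(1+\mu)$.*

*Proof.* Interpolate the logits and values linearly, and let $p_j$ be the softmax weights along the way. The derivative of the output is $\sum_jp_j(\dot v_j+\dot s_j(v_j-o))$. Its norm is at most

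$$3\Lambda\sum_jp_j\max\{|s_j-s'_j|,\|v_j-v'_j\|\}.$$

This proves (1). In (2), the maximum is at most $2\Lambda(\alpha+\beta_j)$, and each $p_j$ is at most $e^{2\Lambda}$ times the uniform weight. In (3), the new terms receive mass $\mu/(1+\mu)\le\ln(1+\mu)$. $\square$

**Block states.** Fix a partition, and let $c_r(b)$ count the symbol $b$ in $I_r$. For $r\le R+1$ and $a\in\Gamma$, let $g_r^0(a)$ be the embedding of $a$. Define $g_r^\ell(a)$ by (1), where $g_r^{\ell-1}(a)$ attends once to itself and $c_{r'}(b)$ times to $g_{r'}^{\ell-1}(b)$, for every $r'<r$ and $b\in\Gamma$. These are hidden states, obtained by appending $a$ to the first $r-1$ blocks under the smallest adapted mask. They depend only on $c_1,\dots,c_{r-1}$.

A *probe* $p=(a,\ell,k)$ consists of a symbol, a layer and a head. Writing $u=g_r^{\ell-1}(a)$ and $s=s_{\ell k}$, define

$$Z_r^p=e^{s(u,u)}+\sum_{r'<r}\sum_bc_{r'}(b)e^{s(u,g_{r'}^{\ell-1}(b))},\qquad Y_r^p(c)=\sum_bc(b)e^{s(u,g_r^{\ell-1}(b))}.$$

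The *load* of a count vector $c$ is $\mu_r(c)=\max_pY_r^p(c)/Z_r^p$. It is nondecreasing in $c$. Since $Z_r^p$ has $t_{r-1}+1$ terms,

$$|\ln Z_r^p-\ln(t_{r-1}+1)|\le\Lambda.\tag{2}$$

## B Proof of Theorem 4.1

### B.1 The total movement is small

Define

$$\Delta_r^\ell(a)=\|g_{r+1}^\ell(a)-g_r^\ell(a)\|,\quad \lambda_r^p=\ln\Big(1+\frac{Y_r^p(c_r)}{Z_r^p}\Big),\quad \kappa_r=\sum_p\lambda_r^p+4\Lambda\sum_{a,\ell}\Delta_r^\ell(a).$$

**Lemma B.1.** *For any partition and $1\le r_1\le r_2\le R$,*

$$\sum_{r=r_1}^{r_2}\kappa_r\le B\Big(1+\ln\frac{t_{r_2}+1}{t_{r_1-1}+1}\Big),\qquad B=T\Lambda^{8L}.$$

*Proof.* Fix $a$. All sums over $r$ run from $r_1$ to $r_2$. Put

$$V_\ell=\sum_r\Delta_r^\ell(a),\qquad D=2\Lambda+\ln\frac{t_{r_2}+1}{t_{r_1-1}+1}.$$

Then $V_0=0$.

Let $p=(a,\ell,k)$. The sums $Z_r^p+Y_r^p(c_r)$ and $Z_{r+1}^p$ have the same terms, except that $u$ moves by $\Delta_r^{\ell-1}(a)$. Hence

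$$|\ln Z_r^p+\lambda_r^p-\ln Z_{r+1}^p|\le2\Lambda\Delta_r^{\ell-1}(a).\tag{3}$$

Telescoping and using (2) gives

$$\sum_r\lambda_r^p\le D+2\Lambda V_{\ell-1}.\tag{4}$$

To pass from the head's output at step $r$ to its output at step $r+1$, first add block $r$ and then move $u$. By Lemma A.1(3) and (2), the change is at most $2\Lambda\lambda_r^p+6\Lambda^2\Delta_r^{\ell-1}(a)$. There are at most $\Lambda$ heads and $\Phi_\ell$ is $\Lambda$-Lipschitz, so (4) yields

$$V_\ell\le\Lambda V_{\ell-1}+\Lambda^2(2\Lambda D+10\Lambda^2V_{\ell-1}).$$

Thus $V_\ell+D\le\Lambda^5(V_{\ell-1}+D)$, and so $V_\ell+D\le\Lambda^{5\ell}D$. The contribution of $a$ to $\sum_r\kappa_r$ is at most

$$\sum_{\ell=1}^L\big(\Lambda(D+2\Lambda V_{\ell-1})+4\Lambda V_\ell\big)\le6\Lambda^{5L+1}D.$$

Sum over $a$ and use $12\Lambda^{5L+2}\le\Lambda^{8L}$. $\square$

**Lemma B.2.** *For $r<R$, we have $\ln(1+\mu_r(c_r+c_{r+1}))\le\kappa_r+\kappa_{r+1}$.*

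*Proof.* Fix $p=(a,\ell,k)$ and let $\Delta=\max_b\Delta_r^{\ell-1}(b)$. From step $r$ to step $r+1$, each logit changes by at most $2\Lambda\Delta$. Together with (3), this gives

$$Z_r^p+Y_r^p(c_r)+Y_r^p(c_{r+1})\le e^{2\Lambda\Delta}\big(Z_{r+1}^p+Y_{r+1}^p(c_{r+1})\big)\le e^{4\Lambda\Delta+\lambda_r^p+\lambda_{r+1}^p}Z_r^p.\qquad\square$$

### B.2 Choosing the blocks

Let $n\ge1$ be the prompt length, and set

$$\delta=\epsilon\Lambda^{-7L},\qquad n_0=nK^{-2L},\qquad \tau(t)=\delta\big(1+\sqrt{n_0/t}\big).$$

The tolerance $\tau$ is decreasing, and $\tau(t)\le2$ for $t>\delta^2n_0$. Call a partition *good* if $t_1=\max\{1,\lfloor\delta^2n_0\rfloor\}$ and:

- (G1) for $r\ge2$, either $|I_r|=1$ or $\mu_r(c_r)\le\tau(t_r)$;
- (G2) for $2\le r<R$, we have $\mu_r(c_r+c_{r+1})\ge\tau(t_{r+1})/2$.

A good partition exists. After the first block, always take the longest block that satisfies (G1). Extending that block by one position violates (G1), which implies (G2) by monotonicity. Note that $t_r>\delta^2n_0$ for every $r\ge2$.

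**Lemma B.3.** *A good partition has at most $T\Lambda^{18L}/\epsilon$ blocks.*

*Proof.* By Lemma B.2, (G2), and the inequality $\ln(1+z)\ge z/2$ on $[0,1]$,

$$\kappa_r+\kappa_{r+1}\ge\tau(t_{r+1})/4\qquad(2\le r<R).$$

For $j\ge0$, let $R_j$ count the indices $r\ge2$ with $t_r\in(n2^{-j-1},n2^{-j}]$, and put $\tau_j=\tau(n2^{-j})$. Discard the first such index. By Lemma B.1, the remaining $\kappa_r$ sum to at most $2B$. Summing the inequality above over consecutive pairs gives $(R_j-2)\tau_j/4\le4B$. If $R_j>0$, then $\tau_j\le2$, so $R_j\le20B/\tau_j$.

Now $\tau_j=\delta(1+2^{(j-10\Lambda L)/2})$, so $\sum_j1/\tau_j\le(10\Lambda L+4)/\delta$. Therefore

$$R\le1+20B(10\Lambda L+4)/\delta\le T\Lambda^{18L}/\epsilon.\qquad\square$$

### B.3 All adapted masks give nearly the same output

**Lemma B.4.** *For a good partition and any query, the output under any adapted mask is within $\epsilon/10$ of the output under the smallest adapted mask.*

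*Proof.* Treat each query position as a further one-element block. Let $h_i^\ell$ and $g_i^\ell$ be the states under the given mask and the smallest mask. We prove by induction that

$$\|h_i^\ell-g_i^\ell\|\le E_\ell(i):=\delta\Lambda^{5\ell}\big(1+K^\ell\sqrt{n_0/i}\big).$$

For $\ell=0$ the states agree. Let $\ell\ge1$. If $i\le\delta^2n_0$, then $E_\ell(i)\ge2\Lambda$ and there is nothing to prove. Otherwise, the block $I_r$ containing $i$ either has one element or has load at most $\tau(t_r)\le\tau(i)\le2$.

In the latter case, (2) gives $|I_r|\le2e^{2\Lambda}(t_{r-1}+1)$. So in both cases $i\le3e^{2\Lambda}|J_i|$, and

$$\frac1{|J_i|}\sum_{j\in J_i}j^{-1/2}\le\frac2{\sqrt{|J_i|}}\le\frac{4e^\Lambda}{\sqrt i}.$$

Put $E=\Lambda^{-5}E_\ell(i)$ and compare the two outputs of one head in two steps.

First replace the states $h$ by the states $g$, keeping $J_i$. Apply Lemma A.1(2) with $\alpha=E_{\ell-1}(i)$ and $\beta_j=\delta\Lambda^{5\ell-5}K^{\ell-1}\sqrt{n_0/j}$. Since $K\ge1+4e^{3\Lambda}$, we have $\alpha+e^{2\Lambda}\bar\beta\le E$. The change is at most $6\Lambda^2E$.

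Then remove the positions of $I_r\setminus\{i\}$ from $J_i$. Their total weight is at most $\tau(i)$ times the remaining weight. By Lemma A.1(3), the change is at most $2\Lambda\tau(i)\le2\Lambda E$.

The residual term contributes at most $E_{\ell-1}(i)\le E$. Hence

$$\|h_i^\ell-g_i^\ell\|\le\Lambda\big(1+\Lambda(6\Lambda^2+2\Lambda)\big)E\le E_\ell(i).$$

At the last position $i>n$, so $E_L(i)\le2\delta\Lambda^{5L}$. The outputs differ by at most $2\delta\Lambda^{5L+1}\le\epsilon/10$. $\square$

The causal mask is adapted, so Lemmas B.3 and B.4 and the triangle inequality prove Theorem 4.1.

## C Proof of Theorem 4.3

Put $G=(\Lambda-1)^{L-1}$ and consider the prompts $\mathcal P_m=\gamma_1^m\oplus\dots\oplus\gamma_T^m$.

**Step 1. Construction.** The embedding of $\gamma_j$ contains its one-hot vector and the vector $(\mathbf 1[j\ge k])_{k\in[T]}$.

In layer one, $\gamma_k$ gives weight $\max\{k-1,1\}$ to each occurrence of a symbol $\gamma_j$ with $j\ge k$, and weight $1$ to other positions. It averages the second embedding vector and stores the result as $y\in[0,1]^T$.

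In layer two, each symbol gives weight $T$ to occurrences of itself and weight $1$ to other positions. It averages $y$ and stores the result as $z$.

Let $z_k^{(m)}$ be coordinate $k$ of $z$ at the end of $\mathcal P_m\oplus\gamma_k$ under the causal mask. Let $\theta$ be a limit point of the vectors $(z_k^{(m)})_k$ as $m\to\infty$. Starting from $z_k-\theta_k$, the feedforward parts of layers $2,\dots,L$ each apply $u\mapsto\mathrm{clip}((\Lambda-1)u)$. Output coordinate $k$ is then $\mathrm{clip}(G(z_k-\theta_k))$.

All state entries lie in $[0,1]$. The logits lie in $[0,\ln T]$ and depend only on the symbols, and states of different symbols are at distance at least $1$. Each $\Phi_\ell$ is $\Lambda$-Lipschitz. So $\Lambda$ is a scale.

**Step 2. The errors have one sign.** Each coordinate of the first-layer values is nondecreasing along $\mathcal P_m$. A staircase mask therefore cannot decrease any coordinate of $y$ at any position.

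Fix $k\ge2$. A position in run $k$ that sees the first $(k-1)m+u$ positions has $y_k=u/(u+m)$. This function is increasing, with slope at least $1/(4m)$ on $[0,m]$. Suppose the blocks cut run $k$ into $R_k$ pieces of lengths $n_j$. Then the sum of $y_k$ over the run increases by at least

$$\frac1{4m}\sum_j\frac{n_j(n_j-1)}2\ge\frac18\Big(\frac m{R_k}-1\Big).$$

In layer two, the query $\gamma_k$ gives each position of this run attention at least $1/(3m)$. Its value $z_k$ thus increases by at least $\frac1{24}(1/R_k-1/m)$.

**Step 3. Counting.** Choose $m\ge G/\epsilon$ with $|z_k^{(m)}-\theta_k|\le\epsilon/G$ for all $k$. On the query $\gamma_k$, output coordinate $k$ is at most $\epsilon$ under the causal mask. It must therefore be at most $2\epsilon<1$ under the staircase mask. So $z_k$ increases by at most $3\epsilon/G$, and Step 2 gives $R_k\ge G/(73\epsilon)\ge2$. Each of the runs $2,\dots,T$ contains at least $R_k-1\ge G/(146\epsilon)$ cuts. $\square$

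## D Proofs of Section 4.3

### D.1 Proof of Theorem 4.4

View a sentence $w$ of length $n$ as the function $w(\sigma)=w[\lceil\sigma n\rceil]$ on $(0,1]$.

**Lemma D.1.** *Let $w,w'$ have the same last symbol and lengths at least $1/\eta$. If the set $X=\{\sigma:w(\sigma)\ne w'(\sigma)\}$ has measure at most $\eta$, then $\|\mathcal F(w)-\mathcal F(w')\|\le\Lambda K^L\sqrt\eta$.*

*Proof.* View the causal states as functions $h^\ell(\sigma)$ and $h'^\ell(\sigma)$ in the same way. We claim that

$$\|h^\ell(\sigma)-h'^\ell(\sigma)\|\le K^\ell\sqrt{\eta/\sigma}\qquad(\sigma\notin X).$$

This is immediate if $\ell=0$ or $\sigma\le\eta$. Otherwise put $\xi=K^{\ell-1}\sqrt{\eta/\sigma}\ge\eta/\sigma$.

For one head, the map $f(u,u')=e^{s(u,u')}(1,v(u'))$ is bounded by $C=2\Lambda^2e^\Lambda$ and is $C$-Lipschitz in each argument on hidden states. The head's denominator and numerator, divided by $\sigma n$, form the vector

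$$\frac1\sigma\int_0^{\lceil\sigma n\rceil/n}f\big(h^{\ell-1}(\sigma),h^{\ell-1}(t)\big)\,dt.$$

Compare these vectors for the two sentences. Truncating both integrals at $\sigma$ costs at most $2C\xi$, and the set $X$ contributes at most $2C\xi$. By induction and $\int_0^\sigma t^{-1/2}dt=2\sqrt\sigma$, the rest contributes at most $3C\xi$.

The normalized denominators are at least $e^{-\Lambda}$, so the head outputs differ by at most $7C\xi(1+\Lambda)e^\Lambda\le15\Lambda^3e^{2\Lambda}\xi$. The new states differ by at most $16\Lambda^5e^{2\Lambda}\xi\le K\xi$. This proves the claim. Taking $\sigma=1$ proves the lemma. $\square$

Now apply Corollary 4.2 with accuracy $\epsilon/2$ and sort each block. The resulting prompt $\mathcal P_1$ has $\rho\le2T^2\Lambda^{18L}/\epsilon$ runs, ending at $b_1<\dots<b_\rho=n$. Put

$$\eta=\Big(\frac\epsilon{2\Lambda K^L}\Big)^2,\qquad m=\lceil2\rho q/\eta\rceil.$$

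Then $m\le24\Lambda^{18L+2}K^{2L}T^2q/\epsilon^3\le K^{3L}T^2q/\epsilon^3$.

If $n\le m$, take $\mathcal P'=\mathcal P_1$. Otherwise form $\mathcal P'$ by moving the end of run $j$ to $\lfloor b_jm/n\rfloor$ and dropping empty runs. Append a query of length at most $q$ to both prompts. In both sentences, the normalized end of run $j$ lies in $[b_j/n-2q/m,\ b_j/n]$. Outside these $\rho$ intervals the two functions agree. Lemma D.1 therefore bounds the additional error by $\epsilon/2$. $\square$

### D.2 Proof of Proposition 4.6

(1) Let $G=(\Lambda-1)^{L-1}$. Give $\gamma_1$ the value $1$ and all other symbols the value $-1$, and let $D_t$ be the sum of the first $t$ values. Uniform attention in layer one computes $D_t/t$. The first $L-1$ feedforward parts, each with gain $\Lambda-1$, compute $\min\{1,G|D_t|/t\}$. Uniform attention in layer $L$ computes the mean $z$ of this quantity. The score of $\gamma_1$ is $2\epsilon-z$, all other scores are $0$, and $S=\{(\gamma_1,\gamma_1)\}$. This transformer has scale $\Lambda$.

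For the prompt $(\gamma_1\gamma_2)^m$ we have $|D_t|\le1$, so $z\to0$ as $m\to\infty$. Hence an $\epsilon$-perfect prompt exists.

Now let $\mathcal P\oplus\gamma_1$ have length $n$ and $\rho$ runs. We claim that at least $n/4$ positions satisfy $|D_t|\ge n/(4\rho)$. If $n<4\rho$, all odd positions do. Otherwise, at most $n/(2\rho)+1\le3n/(4\rho)$ integers have smaller magnitude, and $D_t$ takes each of them at most once per run. This proves the claim, and it follows that

$$z\ge\tfrac14\min\{1,G/(4\rho)\}.$$

A perfect prompt has $z\le2\epsilon<1/4$, so $\rho\ge G/(32\epsilon)$. The prompt itself has at least $\rho-1$ runs.

(2) Use the same dataset. One head gives logit $\Lambda$ to $\gamma_1$ and logit $0$ to other symbols, and computes the attention mass $z$ on $\gamma_1$. The score of $\gamma_1$ is $3-4z$, and the others are $0$. A long run of $\gamma_2$ makes $z\le1/2$ and is $1$-perfect. A prompt of length $n$ has $z\ge e^\Lambda/(e^\Lambda+n)$, so $z\le3/4$ requires $n\ge e^\Lambda/3$. $\square$

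## E Proofs of Section 5

### E.1 Proof of Theorem 5.1

Treat the last symbol as the query and the rest as the prompt. A one-symbol input is evaluated directly.

Given the count vectors, the block states in one layer are explicit functions of those in the previous layer. By the derivative formula in Lemma A.1, these functions have Lipschitz constant at most $2^{\mathrm{poly}(|\mathcal F|)}\Lambda^{O(1)}$ near the true states, whatever the counts are. All true logits lie in $[-\Lambda,\Lambda]$. Polynomially many digits therefore suffice to compute the output within $\epsilon/2$ and any ratio $\mu_r(c)/\tau(t)$ within a factor $1.1$.

Choose $t_1$ as in Appendix B.2. Given the first $r-1$ blocks, test an endpoint $t$ by obtaining the counts $c$ of $(t_{r-1},t]$ from the oracle. Accept $t$ if the computed ratio is at most $3/4$. Acceptance implies $\mu_r(c)\le\tau(t)$, and rejection implies $\mu_r(c)\ge\tau(t)/2$.

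Declare $t_{r-1}+1$ accepted and the first position after the prompt rejected. Binary search finds an accepted endpoint $t_r$ whose successor is rejected. The resulting partition is good, so Lemma B.3 bounds the number of rounds. Return the output computed from the block states. Lemma B.4 shows that it has the required accuracy. $\square$

### E.2 Proof of Theorem 5.3

**Membership.** At fixed depth, Remark 3.2 gives a polynomially bounded scale. On a yes-instance, Corollary 4.5 gives an $\epsilon/2$-perfect prompt with polynomially many runs, whose lengths have polynomially many bits. Guess this description. It provides a count oracle for each $\mathcal P\oplus x$. Apply Theorem 5.1 with accuracy $\epsilon/16$, and accept if the computed margin is at least $\epsilon/4$. The correct guess is accepted, and every accepted guess has positive margin.

**Hardness.** As in [TPE], we reduce from 3-SAT. The following version uses one layer and has margin $1$; further layers can be the identity.

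For a formula with $k$ variables, use symbols $a_i^+,a_i^-$ for $i\in[k]$, one symbol per clause, and a symbol $\#$. Let $S=\{(\#,\#)\}$. Uniform attention computes $y_i$, the frequency of $a_i^+$ minus that of $a_i^-$. The score of $\#$ is $0$, and each $a_i^\pm$ has score $-1$. A clause has score

$$1-2(k+1)\sum\mathrm{Relu}(\pm y_i),$$

where the sum runs over its literals with their signs.

Listing a satisfying assignment gives a $1$-perfect prompt. If the formula is unsatisfiable, then for every prompt the assignment $\mathbf 1[y_i>0]$ falsifies some clause. That clause has score $1$, so the prompt is not perfect. $\square$

### E.3 Proof of Theorem 5.4

We use the following theorem of Gopalan et al. (2009). *Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether they are joined by a path of satisfying assignments that changes one variable at a time.* By negating variables, we may assume that the start is $0\in\{0,1\}^k$. We may also assume that the target $z^*$ is different from $0$.

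**Step 1. Construction.** Use symbols $a_i^\pm$ and $\#$, the dataset $\{(\#,\#)\}$, and $M=2^{k+1}$. At position $t$, let $\chi_t$ indicate $\#$, let $\nu_t$ be the frequency of $\#$ so far, and let $D_i(t)$ be the number of $a_i^+$ minus the number of $a_i^-$ so far.

With uniform attention, the first-layer state contains $1$, $\chi_t$, $\nu_t$ and

$$z_i(t)=\mathrm{clip}(2MD_i(t)/t).$$

For $t\le2M$, we have $z_i(t)=\mathbf 1[D_i(t)\ge1]$. The following linear functions of this state are called *tests*:

- $4\chi-4M\nu$, $\ 4M(\nu-\chi)$, and $4\nu-2$;
- for each clause, $1$ minus the sum of its literal values $z_i$ or $1-z_i$;
- for each $i$, $\chi-z_i$ if $z_i^*=1$, and $\chi-(1-z_i)$ otherwise.

Let $N$ be the number of tests and put $\beta=2\lceil\log_2(32MN)\rceil$. For each test $f$, the second layer has a head with logit $\beta f(h_j^1)$, value $f(h_j^1)$ and output $o_f$. On an input of length $n$, the score of $\#$ is

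$$1-2\sum_f\big(\mathrm{Relu}(o_f)+\mathrm{Relu}(f(h_n^1))\big).$$

All other scores are $0$.

**Step 2. A path gives a prompt.** List the changes along a shortest path. With the query appended, the length is between $2$ and $M$. Every test is at most $0$ at every position, so the margin is $1$.

**Step 3. A perfect prompt gives a path.** Call a position *bad* if some test is at least $1$ there, and let $b$ be the number of bad positions. The score of $\#$ is nonnegative. Hence the last position is not bad, and every $o_f\le1/2$.

The quantity $\ln\sum_je^{\beta f(h_j^1)}$ equals $\beta o_f$ plus the entropy of the attention weights, so it is at most $\beta/2+\ln n$. Each test is therefore at least $1$ on at most $ne^{-\beta/2}$ positions. Thus

$$b\le n/(32M).\tag{5}$$

Since the last position is not bad, $3/(4M)<\nu_n<3/4$. More than $n/4$ positions carry a symbol other than $\#$. By (5), one of them, $s>n/8$, is not bad, so $\nu_s<1/(4M)$.

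For every integer $u\in(s\nu_s,\ 3s/(4M)]$, the $u$-th occurrence of $\#$ exists and lies after $s$. The frequency there is at most $3/(4M)$, so that position is bad. Consequently

$$b+1>\frac s{2M}>\frac n{16M}\ge2b,$$

which forces $b=0$.

Let $t$ be the first occurrence of $\#$. Then $1/t>3/(4M)$, so $t<2M$. The vectors $0,z(1),\dots,z(t)$ are Boolean, satisfy the formula, change by at most one bit at a time, and end at $z^*$. This proves hardness for two layers.

For small weights and unbounded depth, insert $k+1$ layers that double copies of $D_i(t)/t$ and $\nu_t$, using $u\mapsto u+\mathrm{Relu}(u)-\mathrm{Relu}(-u)$, and compute $z_i$ after them. This produces the factors $M$ with polynomially bounded weights.

**Step 4. Membership for two layers.** Choose $\Lambda$, at most exponential in the input size, so that the bounds of Definition 3.1 hold within distance $1$ of all hidden states. Let $\delta=\epsilon\Lambda^{-c}$ for a large absolute constant $c$.

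A first-layer state is a function $\phi(a,C)$ of the current symbol and the prefix counts. Multiplying counts by factors in $[e^{-\delta},e^\delta]$ amounts to changing logits by at most $\delta$. By Lemma A.1(1), this changes $\phi$ by at most $\Lambda^{O(1)}\delta$.

Write a prompt as a list of pieces $a_1^{n_1}\cdots a_R^{n_R}$, where adjacent symbols may agree, and let $C_r$ be the counts after piece $r$. Call the list *$\delta$-fine* if every piece has $n_r=1$ or $n_r\le\delta C_{r-1}(a_r)$. Let $\widetilde{\mathcal F}(x)$ be the output on query $x$ when $\phi(a_r,C_r)$ is used as the first-layer state throughout piece $r$. Lemma A.1 gives two facts:

1. For an $O(\delta)$-fine list, $\widetilde{\mathcal F}(x)$ is within $\Lambda^{O(1)}\delta$ of the true output.
2. Multiplying the $n_r$ by factors in $[e^{-\delta},1]$ changes $\widetilde{\mathcal F}(x)$ by at most $\Lambda^{O(1)}\delta$.

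On a yes-instance, Corollary 4.5 gives an $\epsilon/2$-perfect prompt with at most exponentially many runs and at most doubly exponential length. Cut each run into pieces of length $\max\{1,\lfloor\delta C_{r-1}(a_r)\rfloor\}$ and a possible remainder. Each full piece multiplies $1+C(a_r)$ by at least $1+\delta/4$, so there are at most exponentially many pieces. Round each $n_r$ down to its $\lceil\log_2(1/\delta)\rceil+2$ leading binary digits. The resulting list is $3\delta$-fine, and each length has a mantissa and an exponent of polynomial size.

A nondeterministic machine first guesses, to polynomially many digits, the first-layer state at the last position of each query. It then guesses the pieces one at a time. In floating point, it maintains $C_r$ and the second-layer numerators and denominators for the guessed states. It checks $3\delta$-fineness with a slack factor of $2$. Finally it processes the queries, checks the guessed states to accuracy $\delta$, and accepts if the computed margin is at least $\epsilon/4$.

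Shifting the values by $2\Lambda$ makes every summand positive. Polynomially many digits then control the relative error over exponentially many additions. By facts 1 and 2, the rounded list is accepted, and every accepted list describes a prompt with positive margin. The machine uses polynomial space, and NPSPACE = PSPACE by Savitch's theorem. $\square$
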